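# Regression with unknown random design: the exact price in the exponent of the $L^p$ risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Gaussian regression with a design density bounded from above and below, under the $\mathbb L^p$ risk with $p\ge2$. Suppose that a uniformly bounded class can be estimated with risk $n^{-p\alpha+o(1)}$, $0<\alpha<1/2$, when this density is known. We find the best exponent that can be guaranteed, over all such classes, when it is unknown. For $p>2$, a power of $n$ can be lost if and only if $\alpha<p/(4(p-1))$. The worst loss occurs on a fixed subset of a Besov ball of small positive smoothness, which can be taken convex when $\alpha$ is small.

## 1. Motivations

Chesneau (2007) obtains near optimal $\mathbb L^p$ rates, $p\ge2$, for wavelet block thresholding with a nonuniform random design. He works over the Besov balls $B^s_{\pi,r}(M)$ with $s>1/\pi+1/2$. The design density $g$ is bounded from above and below, and it must be known, since each response is weighted by $1/g(X_i)$. We ask how much of an $\mathbb L^p$ rate proved under these design assumptions survives when $g$ is unknown.

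For $p=2$, the exponent survives. The rate is then governed by metric entropy (Le Cam (1973), Birgé (1983), Yang and Barron (1999)), which is insensitive to such a change of design. For several particular classes, there are optimal or near optimal estimators that do not use $g$: see Gaïffas (2009) and Hu et al. (2022). For real-valued functionals, on the other hand, an unknown design can be a real obstacle: see Robins and Ritov (1997), Robins et al. (2009) and Cai and Guo (2017). Aronow and Lopatto (2026) recently found the exponent for variance estimation under a rough design. We know of no corresponding general result for estimating the whole function in $\mathbb L^p$, $p>2$.

We prove two matching statements.

- *A guarantee for every bounded class.* A known-design exponent $\alpha<1/2$ implies an explicit unknown-design exponent $\Theta_p(\alpha)$. No smoothness or convexity is required.
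- *An example.* This exponent cannot be increased. For $p=4$, for instance, a known-design risk $n^{-1}$ guarantees the unknown-design risk $n^{-7/8+o(1)}$, and $7/8$ is sharp.

Section 2 sets up the problem and Section 3 states the results. Section 4 proves the guarantee and Section 5 constructs the example.

## 2. Model, Minimax exponents and List estimators

### 2.1. The model

The observations are
$$Y_i=f(X_i)+z_i,\qquad i=1,\dots,n,$$
together with the $X_i$. The $X_i$ are i.i.d. with density $g$ on $[0,1]$, and the $z_i$ are independent standard Gaussian variables, independent of the design. We fix $p\in[2,\infty)$ and $\kappa\in(0,1)$, and let $\mathcal G$ be the set of densities with $\kappa\le g\le1/\kappa$.

A *class* $\mathcal F$ is any nonempty set of Borel functions from $[0,1]$ to $[-1,1]$. Estimators also take values in $[-1,1]$. They may be randomized, although by the Jensen inequality this does not reduce the $\mathbb L^p$ risk. The letters $c,C$ denote positive constants independent of the sample sizes, and $\varphi$ is the standard Gaussian density.

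### 2.2. Minimax exponents

The risks with known and unknown design are
$$R_n(\mathcal F,g)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_{f,g}\|\hat f-f\|_p^p,\qquad R_n^*(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F,\,g\in\mathcal G}\mathbb E_{f,g}\|\hat f-f\|_p^p .$$
Their exponents are
$$\alpha(\mathcal F)=\liminf_{n\to\infty}\frac{-\log R_n(\mathcal F,1)}{p\log n},\qquad \alpha^*(\mathcal F)=\liminf_{n\to\infty}\frac{-\log R^*_n(\mathcal F)}{p\log n}.$$
Clearly $\alpha^*(\mathcal F)\le\alpha(\mathcal F)$.

Every known $g\in\mathcal G$ gives the same exponent $\alpha(\mathcal F)$. Indeed, keeping each observation with probability $\kappa^2g'(X_i)/g(X_i)$ produces a sample with design $g'\in\mathcal G$. Its size is at least $\kappa^2n/2$ outside an event of probability $e^{-cn}$.

Besov balls are those of Chesneau (2007), with wavelets regular enough for the usual description by moduli of smoothness to hold.

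### 2.3. List estimators

Let $b,h\ge0$. We call $(b,h)$ *achievable* if the following holds for every $\eta>0$ and all large $n$. Some procedure based on $n$ observations returns a list of at most $\exp(n^{h+\eta})$ functions. For every $(f,g)\in\mathcal F\times\mathcal G$, with probability at least $2/3$, one of them is within $n^{-b+\eta}$ of $f$ in $\mathbb L^p$.

Let $h(b)$ be the smallest such $h$. It is nondecreasing in $b$. We call $b$ *attained* if lists of a single function suffice.

*Comments:*

- Constant or logarithmic factors in the sample size or the radius do not affect these definitions.
- The failure probability can be reduced to $\exp(-c\log^2n)$. Run the procedure on $\lceil\log^2n\rceil$ disjoint subsamples. For lists, take the union. For single estimators of radius $\varepsilon$, choose an output within $2\varepsilon$ of more than half of the outputs. Its error is at most $3\varepsilon$ whenever a majority succeed.
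- Consequently, $b$ is attained if and only if $b\le\alpha^*(\mathcal F)$.

## 3. Main results

For $0<\alpha<1/2$, put
$$\sigma=\min\Big\{\frac{\alpha}{1-2\alpha},\ \frac{2\alpha(p-1)}p\Big\},\qquad \Theta_p(\alpha)=\alpha\,\min\Big\{1,\ \max\Big\{\frac{1+2\sigma}{1+p\alpha},\ 2\sigma\Big\}\Big\}. \tag{3.1}$$
The function $\Theta_p$ is continuous and strictly increasing, and $\Theta_2(\alpha)=\alpha$. For $p>2$ we always have $2\sigma<p\alpha$. Hence $\Theta_p(\alpha)<\alpha$ exactly when $\sigma<1/2$, that is, when $\alpha<p/(4(p-1))$.

**Theorem 3.1.** *Let $p\ge2$ and $0<\alpha<1/2$. Every class $\mathcal F$ with $\alpha(\mathcal F)\ge\alpha$ satisfies*
$$R_n^*(\mathcal F)\le n^{-p\Theta_p(\alpha)+o(1)}.$$

**Theorem 3.2.** *Let $p>2$ and $0<\alpha<p/(4(p-1))$. There is a class $\mathcal F$, independent of $n$, such that for all large $n$*
$$R_n(\mathcal F,1)\le n^{-p\alpha}(\log n)^C,\qquad R_n^*(\mathcal F)\ge c\,n^{-p\Theta_p(\alpha)}.$$
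*Its exponents are $\alpha(\mathcal F)=\alpha$ and $\alpha^*(\mathcal F)=\Theta_p(\alpha)<\alpha$. Moreover:*

- *$\mathcal F\subset B^t_{p,\infty}(M)$ for some $t,M>0$;*
- *$\mathcal F$ can be taken convex if $\alpha\le\min\{1/(2p),\,(p-2)/(4(p-1))\}$.*

Such an example cannot have the smoothness assumed by Chesneau (2007). This follows from the familiar device of moving the design points, as in Brown et al. (2002).

**Proposition 3.1.** *If a class $\mathcal F$ lies in $B^s_{\pi,r}(M)$ with $s>1/\pi+1/2$, then $\alpha^*(\mathcal F)=\alpha(\mathcal F)$.*

So the exponents in Chesneau's theorem do not require a known design, and neither do faster exponents on subsets of his balls. Without that smoothness, (3.1) gives the exact worst-case price of removing the assumption.

*Comments:*

- The loss does not depend on $\kappa$. It occurs in every uniform neighbourhood of $g=1$.
- The critical exponent $p/(4(p-1))$ decreases from $1/2$ to $1/4$ as $p$ increases.
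- The results concern exponents, and do not identify logarithmic factors. The extremal classes are specially constructed and are not full Besov balls. We do not determine the worst loss among convex classes outside the stated range.

## 4. Proof of Theorem 3.1

Since $\Theta_p$ is continuous, we may decrease $\alpha$ slightly and assume $R_m(\mathcal F,1)\le Cm^{-p\alpha}$. Thus, for every $\varepsilon\in(0,2]$, a nonrandomized estimator $\tilde f$ based on $m(\varepsilon)=\lceil C\varepsilon^{-1/\alpha}\rceil$ observations with uniform design satisfies
$$\sup_{f\in\mathcal F}\mathbb P(\|\tilde f-f\|_p>\varepsilon)\le0.01. \tag{4.1}$$
Write $b^*=\alpha^*(\mathcal F)$. We may assume $b^*<\alpha$. Put
$$\nu=\frac{\alpha}{1-2\alpha},\qquad \vartheta=\frac12-\frac1p,\qquad \tau=\inf_{b\ge b^*}\big\{b+\vartheta\,(1-h(b))_+\big\}.$$
The central step bounds each list size in terms of all the others.

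**Proposition 4.1.** *Let $p>2$ and $0\le b<\alpha$. Then $h(b)\le(b/\alpha-2\tau)_+$. If also $b<2\tau\alpha$, then $b$ is attained.*

We need three standard tools. The second is an $\mathbb L^p$ form of the tournaments of Le Cam (1973) and Birgé (1983).

**Lemma 4.1.** *For all $b\ge0$, $h(b)\le b/\nu$.*

*Proof.* Take $N$ points of $\mathcal F$ in an $\mathbb L^p$ ball of radius $2\varepsilon$, with mutual distances greater than $\varepsilon$. By (4.1), they are identified with probability $0.99$ from $m(\varepsilon/2)$ observations. Since $\|\cdot\|_2\le\|\cdot\|_p$, their pairwise Kullback divergences are at most $8m(\varepsilon/2)\varepsilon^2$. The Fano inequality gives $\log N\le C\varepsilon^{-1/\nu}$.

Summing over dyadic radii, $\mathcal F$ has an $\varepsilon$-net of cardinality at most $\exp(C\varepsilon^{-1/\nu})$. Use this net as the list. □

**Lemma 4.2.** *If $h(b)\le1-pb$, then $b$ is attained.*

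*Proof.* Construct a list of radius $\varepsilon=n^{-b+\eta}$ with failure probability $o(1)$. Using $n$ new observations, compare each pair $f_1,f_2$ of the list as follows. Set
$$\Delta=\|f_2-f_1\|_p,\qquad w=\operatorname{sign}(f_2-f_1)|f_2-f_1|^{p-1},$$
and prefer $f_2$ if $n^{-1}\sum_i(Y_i-f_1(X_i))w(X_i)>\kappa\Delta^p/2$. Otherwise prefer $f_1$.

By the Hölder inequality, the statistic has mean at most $\kappa\Delta^p/4$ if $\|f-f_1\|_p\le\kappa^2\Delta/4$. It has mean at least $3\kappa\Delta^p/4$ if $\|f-f_2\|_p\le\kappa^2\Delta/4$. Since $|w|\le C$ and $\int w^2\le C\Delta^p$, the Bernstein inequality bounds both errors by $\exp(-cn\Delta^p)$.

Select a member that minimizes the largest distance to a member preferred to it (zero if there is none). Let $f_0$ be a member within $\varepsilon$ of $f$. It wins against all members at distance at least $4\varepsilon/\kappa^2$, except with probability
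$$\exp(n^{h(b)+\eta}-cn^{1-pb+p\eta})=o(1).$$
Whichever of $f_0$ and the selected member won their comparison, they are then within $4\varepsilon/\kappa^2$ of each other. □

**Lemma 4.3** (The minimax theorem; see Le Cam (1986, Chapter 2)). *Consider a dominated model, a finite action set and a bounded loss. If every finitely supported prior admits a rule of Bayes risk at most $r$, then some randomized rule has risk at most $r$ at every parameter.*

*Proof of Theorem 3.1.* If $p=2$, Lemma 4.1 gives $h(\alpha)\le1-2\alpha$, and Lemma 4.2 concludes.

Let $p>2$. No $b\in(b^*,\alpha)$ is attained. By Proposition 4.1 and Lemma 4.2, every such $b$ satisfies $b\ge2\tau\alpha$ and $1-pb<h(b)\le b/\alpha-2\tau$. Letting $b\downarrow b^*$ gives
$$b^*\ge2\tau\alpha,\qquad b^*\ge\bar b:=\frac{\alpha(1+2\tau)}{1+p\alpha}. \tag{4.2}$$
It remains to show that $\tau\ge\sigma$.

Since $\bar b<\alpha$, we have $2\tau<p\alpha$. For $b\in[b^*,\alpha)$, Proposition 4.1 gives
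$$b+\vartheta(1-h(b))_+\ge\Lambda(b):=b+\vartheta(1-b/\alpha+2\tau).$$
The function $\Lambda$ is affine, with
$$\Lambda(\bar b)=p\bar b/2>\tau,\qquad \Lambda(\alpha)=\tau+\alpha-2\tau/p>\tau.$$
The infimum defining $\tau$ can therefore be restricted to $b\ge\alpha$. By Lemma 4.1,
$$\tau\ge\inf_{b\ge\alpha}\{b+\vartheta(1-b/\nu)_+\}=\min\{\nu,\ \alpha+2\vartheta\alpha\}=\sigma.$$
Together with (4.2), this proves the theorem. □

*Proof of Proposition 4.1.* We show that, once the data are seen, a fictitious sample with uniform design carries little information about which member of a list is close to $f$. Such a sample would locate $f$, so the list can be shortened. Averaging information over the sample size is a device of Yang and Barron (1999). Chaining with mutual information appears in Asadi et al. (2018).

The case $b=0$ is trivial, so let $0<\eta<b$. Fix a finitely supported prior on $\mathcal F\times\mathcal G$. No constant below depends on it.

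• *The random variables.* Put $b_j=b^*+j\eta$ for $0\le j\le L$, where $L$ is fixed and $b_L\ge\tau$. From a first sample of size $n$, compute a single estimator for $b_0$ and lists for $b_1,\dots,b_L$ and $b$. Take all failure probabilities at most $\exp(-c\log^2n)$, and call the collection of outputs $W$.

Let $f_j$ be the member nearest to $f$ in the list for $b_j$. In particular, $f_0$ is determined by $W$. Let $U_j$ be the pair of indices of $f_{j-1}$ and $f_j$. Let $V$ be the index of the nearest member $f^V$ in the list for $b$. The Shannon entropies satisfy
$$H(V)\le n^{h(b)+\eta},\qquad H(U_j)\le2n^{h(b_j)+\eta}. \tag{4.3}$$
With $f_{L+1}=f$, we also have
$$d_j:=\big(\mathbb E\|f_j-f_{j-1}\|_p^p\big)^{1/p}\le Cn^{-b_{j-1}+\eta},\qquad 1\le j\le L+1. \tag{4.4}$$

Set $\varepsilon=n^{-b+\eta}$ and $m=m(\varepsilon)\le Cn^{b/\alpha}$. Let $D_1,\dots,D_n$ be new observations with design $g$, and let $Z_1,\dots,Z_m$ be fictitious observations with uniform design. Given $(f,g)$, these are independent of each other and of $W$. Write
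$$\mathcal A_{t,u}=(W,D_1,\dots,D_t,Z_1,\dots,Z_u).$$
The next lemma, proved below, compares the two kinds of observations. The letter $I$ denotes mutual information.

**Lemma 4.4.** *For $t<n$, $u<m$ and $\mathcal A=\mathcal A_{t,u}$,*
$$I(V;Z_{u+1}\mid\mathcal A)\le C\Big[I(V;D_{t+1}\mid\mathcal A)+\sum_{j=1}^Ld_j^2\min\{1,I(U_j;D_{t+1}\mid V,\mathcal A)\}^{2\vartheta}+d_{L+1}^2\Big].$$

• *The upper bound for the information.* For fixed $u$, the chain rule gives
$$\sum_{t<n}I(V;D_{t+1}\mid\mathcal A_{t,u})\le H(V),\qquad \sum_{t<n}I(U_j;D_{t+1}\mid V,\mathcal A_{t,u})\le H(U_j).$$
Average Lemma 4.4 over $t$. The map $x\mapsto\min\{1,x\}^{2\vartheta}$ is concave. By (4.3) and (4.4), the $j$-th term therefore contributes at most
$$Cn^{-2b_j+4\eta}\,n^{-2\vartheta(1-h(b_j))_++\eta}\le Cn^{-2\tau+5\eta}.$$
The term $d_{L+1}^2$ satisfies the same final bound. Now sum over $u$. For some deterministic $t<n$, with $\mathcal D=\mathcal A_{t,0}$ and $Z=(Z_1,\dots,Z_m)$, we obtain
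$$I(V;Z\mid\mathcal D)\le I_n:=Cn^{b/\alpha}\big(n^{h(b)-1+\eta}+n^{-2\tau+5\eta}\big). \tag{4.5}$$

• *The new list.* By (4.1), with probability at least $0.98$, both $f^V$ and $\tilde f(Z)$ are within $\varepsilon$ of $f$. This implies the event $E=\{\|f^V-\tilde f(Z)\|_p\le2\varepsilon\}$.

Let $\mu=\mu(\mathcal D,Z)$ be the mass that the law of $f^V$ given $\mathcal D$ assigns to the ball of radius $2\varepsilon$ around $\tilde f(Z)$. Write $\mathrm{kl}$ for the binary divergence. By data processing,
$$I_n\ge\mathbb E\,\mathrm{kl}\big(\mathbb P(E\mid\mathcal D,Z)\,\big\|\,\mu\big)\ge\mathbb E[\mathbf 1_E\log(1/\mu)]-\log2 .$$
Hence $\mathbb P(E,\ \mu<e^{-10(I_n+1)})\le0.1$.

Draw $\lceil3e^{10(I_n+1)}\rceil$ independent functions from the law of $f^V$ given $\mathcal D$. This does not use $Z$. With probability at least $0.98-0.1-e^{-3}>0.8$, one of the draws is within $3\varepsilon$ of $f$.

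If $I_n\to0$, a single draw suffices. Indeed, by the Pinsker inequality it is within $2\varepsilon$ of $\tilde f(Z)$ with probability at least $0.98-\sqrt{I_n/2}$.

• *Removing the prior.* Round the draws to a fixed finite $\varepsilon$-net of $\mathcal F$. The radius becomes at most $7\varepsilon$, and the action set becomes finite. Lemma 4.3 gives a procedure, based on $2n$ observations, that succeeds with probability at least $0.8$ at every $(f,g)$. Since $\eta$ is arbitrary, (4.5) yields
$$h(b)\le\max\{0,\ h(b)+b/\alpha-1,\ b/\alpha-2\tau\}.$$
As $h(b)<\infty$ and $b<\alpha$, the middle term can be removed. If $b<2\tau\alpha$, then $h(b)=0$ and $I_n\to0$ for small $\eta$, so $b$ is attained. □

*Proof of Lemma 4.4.* Write $D=D_{t+1}=(X,Y)$, and set
$$\bar g=\mathbb E[g\mid\mathcal A],\qquad g_V=\mathbb E[g\mid V,\mathcal A],$$
$$q(x,y)=\mathbb E[\varphi(y-f(x))\mid V,\mathcal A],\qquad \lambda(x,y)=\mathbb E[g(x)\varphi(y-f(x))\mid V,\mathcal A].$$
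Then $\lambda$ is the density of $D$ given $(V,\mathcal A)$. Also $\kappa\le\lambda/q\le1/\kappa$ and $q\ge\varphi(|y|+1)$.

The Kullback divergence dominates the squared Hellinger distance. So, for $g_1,g_2\in\mathcal G$,
$$\int(g_1-g_2)^2\le(4/\kappa)\,\mathrm{KL}(g_1\|g_2). \tag{4.6}$$
By the mean value theorem, for $a,a'\in[-1,1]$,
$$\int\frac{(\varphi(y-a)-\varphi(y-a'))^2}{\varphi(|y|+1)}\,dy\le C(a-a')^2. \tag{4.7}$$

• *A hidden uniform observation.* Attach to $D$ a mark $T\in\{0,1\}$ that equals $1$ with probability $\kappa/(2g(X))$. Then $T$ is independent of $(V,\mathcal A)$, and $\mathbb P(T=1)=\kappa/2$. Given $T=1$, the triple $(V,\mathcal A,D)$ has the law of $(V,\mathcal A,Z_{u+1})$. Hence
$$\tfrac\kappa2\, I(V;Z_{u+1}\mid\mathcal A)\le I(V;D,T\mid\mathcal A)=I(V;D\mid\mathcal A)+I(V;T\mid D,\mathcal A).$$

We have $\mathbb P(T=1\mid D,V,\mathcal A)=\kappa q(D)/(2\lambda(D))$. The last information is at most the expected binary divergence from this probability to any function of $(D,\mathcal A)$. Choose the function $\kappa/(2\bar g(X))\in[\kappa^2/2,1/2]$ and bound the divergence by $\chi^2$. This gives
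$$I(V;T\mid D,\mathcal A)\le C\,\mathbb E\iint\Big(\frac\lambda q-\bar g\Big)^2q\le C\,\Gamma+C\,\mathbb E\int(g_V-\bar g)^2,$$
where
$$\Gamma=\mathbb E\iint\frac{(\lambda-g_Vq)^2}{\varphi(|y|+1)}\,dy\,dx.$$
By (4.6), $\mathbb E\int(g_V-\bar g)^2\le CI(V;X\mid\mathcal A)\le CI(V;D\mid\mathcal A)$.

• *The upper bound for $\Gamma$.* The function $\lambda-g_Vq$ is the covariance of $g(x)$ and $\varphi(y-f(x))$ given $(V,\mathcal A)$. Put
$$\gamma_j=\mathbb E[g\mid U_j,V,\mathcal A]-g_V\quad(j\le L),\qquad \gamma_{L+1}=g-g_V.$$
Since $W$ determines $f_0$, and $(U_j,W)$ determines $f_{j-1}$ and $f_j$,
$$\lambda-g_Vq=\sum_{j=1}^{L+1}\mathbb E\big[\gamma_j(x)\{\varphi(y-f_j(x))-\varphi(y-f_{j-1}(x))\}\,\big|\,V,\mathcal A\big].$$
The Jensen inequality, (4.7) and the Hölder inequality give
$$\Gamma\le C\sum_j\mathbb E\int\gamma_j^2(f_j-f_{j-1})^2\le C\sum_jd_j^2\Big(\mathbb E\int|\gamma_j|^{1/\vartheta}\Big)^{2\vartheta}.$$
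Here $|\gamma_j|\le1/\kappa$ and $1/\vartheta>2$. For $j\le L$, (4.6) therefore gives
$$\mathbb E\int|\gamma_j|^{1/\vartheta}\le C\,\mathbb E\int\gamma_j^2\le C\min\{1,I(U_j;D\mid V,\mathcal A)\}.$$
For $j=L+1$ we use only the boundedness of $\gamma_j$. □

## 5. Proofs of Theorem 3.2 and Proposition 3.1

The example contains narrow spikes whose signs can be read from the means of a rough function elsewhere. A suitable design cancels these means, as in Robins and Ritov (1997). A third component, the key, reveals the rough function to larger samples and so preserves the known-design rate. The lower bound uses the soft covering idea of Wyner (1975).

*Proof of Theorem 3.2.* Write $\Theta=\Theta_p(\alpha)<\alpha$. For each large $j$, we build a family $\mathcal F_j$ supported on $(1/(j+1),1/j]$. The class $\mathcal F$ consists of all sums $\sum_jf^{(j)}$ with $f^{(j)}\in\mathcal F_j$.

• *The parameters.* Fix $j$, and put $n=2^j$ and $\ell=1/(j(j+1))$. Set
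$$(m_0,v)=\begin{cases}(n^{1/(1-2\alpha)},\,1)&\text{if }\sigma=\alpha/(1-2\alpha),\\ (n,\,n^{-2\alpha})&\text{otherwise,}\end{cases}$$
and
$$a_0=m_0^{-\alpha},\quad a=a_0v^{-1/p},\quad H=nv,\quad m_1=n^{\Theta/\alpha},\quad N=\lceil n^{1-p\Theta}\rceil.$$
In both cases $a_0\le a\le1$ and $a^2v=n^{-2\sigma}$. By (3.1), $\Theta/\alpha-2\sigma\ge\max\{0,1-p\Theta\}$. Hence
$$m_1\le n\le m_0,\qquad na_0^2\le m_0a_0^2=H\le n,\qquad N\le2m_1a^2v. \tag{5.1}$$

• *The family $\mathcal F_j$.* In $(1/(j+1),1/j]$, take disjoint intervals $A,B,S$ of lengths $\ell/3$, $\ell v/3$ and $n^{-p\Theta}$. Divide $B$ into $N$ equal intervals $B_l$, and $S$ into $N$ equal intervals $S_l$. Divide $A$ and each $B_l$ into $n^3$ equal cells.

Fix an integer $K\ge1$ such that $g_+=(2K+1)/(2K+2)$ and $g_-=(2K+1)/(2K)$ lie in $[\kappa,1/\kappa]$. A random *pattern* is a function on $A\cup B$ built independently on each cell. The cell is cut into $2K+1$ equal parts. The function equals $-1$ on $K$ uniformly chosen parts and $+1$ on the others.

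Draw $\lceil e^H\rceil$ independent patterns $u_\omega$. For $\theta\in\{-1,1\}^N$, define
$$f_{\omega,\theta}=a_0u_\omega\mathbf 1_A+\sum_{l=1}^N\theta_l\big(a\,u_\omega\mathbf 1_{B_l}+\mathbf 1_{S_l}\big).$$
Let $g_\omega=g_\pm$ on $B\cap\{u_\omega=\pm1\}$, and $g_\omega=1$ outside $B$. Its mean on every cell is $1$, so $g_\omega\in\mathcal G$. The family $\mathcal F_j$ consists of the $f_{\omega,\theta}$, for a realization of the patterns that we now select.

• *The choice of the patterns.* Fix one member of each other family. The likelihood ratios below do not depend on this choice. Let $P_\theta$ be the law of $n$ observations under $(f_{\omega,\theta},g_\omega)$, averaged over $\omega$.

Let $Q_\theta$ be the law of $n$ i.i.d. pairs with uniform design and the following density of $Y$ given $X$:
$$\frac{(K+1)\varphi(y-a_0)+K\varphi(y+a_0)}{2K+1}\ \text{ on }A,\qquad \frac{\varphi(y-a)+\varphi(y+a)}2\ \text{ on }B.$$
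Elsewhere it is the true conditional density. Thus $Q_\theta$ depends on $\theta_l$ only through observations in $S_l$.

Let $\rho_\omega(x,y)$ be the likelihood ratio of one observation under $(f_{\omega,\theta},g_\omega)$ to this reference law. For fixed $(x,y)$, its mean over the pattern is $1$. On $B$, this is because
$$g_+\frac{K+1}{2K+1}=g_-\frac K{2K+1}=\frac12.$$
The ratio is bounded on $B$ and equals $1$ outside $A\cup B$. Using (4.7) on $A$, its second moment under the reference law is at most $1+C\ell(v+a_0^2)$.

Outside an event of $Q_\theta$-probability at most $1/n$, no cell contains two design points. Given such a sample, the products $\prod_i\rho_\omega(X_i,Y_i)$ are independent over $\omega$ and have independent factors of mean $1$. Bounding the variance of their average and using (5.1), we obtain
$$\mathbb E_{\rm patterns}\,\mathrm{TV}(P_\theta,Q_\theta)\le\frac1n+\Big(e^{-H}\{1+C\ell(v+a_0^2)\}^n\Big)^{1/2}\le\frac1n+e^{-(1-C\ell)H/2}.$$
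This tends to zero, since $\ell\to0$ and $H\to\infty$.

Two patterns differ on a given cell with probability at least $2/3$. By the Hoeffding inequality, all pairs differ on at least half the cells of $A$, except with probability $4e^{2n-n^3/18}$. We can therefore fix the patterns so that
$$2^{-N}\sum_\theta\mathrm{TV}(P_\theta,Q_\theta)=o(1),\qquad \int_A(u_\omega-u_{\omega'})^2\ge c\ell\quad(\omega\ne\omega'). \tag{5.2}$$

• *The lower bound with unknown design.* Take $\theta$ and $\omega$ uniform. Given any $\hat f$, let $\hat\theta_l$ be the sign nearest to $\hat f$ in $\mathbb L^p(S_l)$. A wrong sign contributes at least $|S_l|$ to the loss.

Since $|S_l|\le1/n$, this interval contains no observation with probability at least $1/4$. So $\hat\theta_l\ne\theta_l$ with probability at least $1/8$ under the laws $Q_\theta$. By (5.2),
$$R_n^*(\mathcal F)\ge(1/8-o(1))\,|S|\ge c\,n^{-p\Theta}.$$
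The risk is nonincreasing in $n$, so this extends from powers of two to all large $n$.

• *The upper bound with known design.* Consider $m$ observations with uniform design, where $m$ is unrelated to $j$. The statistic
$$\tilde\theta_l=\frac{2K+1}{ma|B_l|}\sum_{i=1}^mY_i\mathbf 1_{B_l}(X_i)$$
is unbiased for $\theta_l$. By the Bernstein inequality and (5.1),
$$\mathbb P(|\tilde\theta_l-\theta_l|\ge x)\le2e^{-cma^2|B_l|x^2}\le2e^{-c\ell mx^2/m_1},\qquad 0<x\le2. \tag{5.3}$$

Estimate $\theta_l$ by the sign of $\tilde\theta_l$, and $\omega$ by maximum likelihood from the observations in $A$. By (5.2), the relevant Hellinger affinities for one observation are at most $1-c\ell a_0^2$. As $H=m_0a_0^2\ge1$,
$$\mathbb P(\hat\omega\ne\omega)\le\min\{1,\ 2e^{H(1-c\ell m/m_0)}\}\le Ce^{-c\ell m/m_0}.$$

We have $a_0^p|A|+a^p|B|\le m_0^{-p\alpha}$, $|S|=m_1^{-p\alpha}$ and $m_1\le m_0$. The risk of $f_{\hat\omega,\hat\theta}$ on the $j$-th interval is therefore at most
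$$C\sum_{i=0}^1m_i^{-p\alpha}e^{-c\ell m/m_i}\le C\min\{(\ell m)^{-p\alpha},\ 2^{-jp\Theta}\}. \tag{5.4}$$
Use the first bound for $j\le C\log m$ and the second for larger $j$. Summing gives
$$R_m(\mathcal F,1)\le Cm^{-p\alpha}(\log m)^{1+2p\alpha}.$$
Theorem 3.1 and the strict monotonicity of $\Theta_p$ now identify both exponents.

• *The smoothness.* A member of $\mathcal F_j$ has at most $C2^{4j}$ jumps and $\mathbb L^p$ norm at most $C2^{-j\Theta}$. For $f\in\mathcal F$, extended periodically,
$$\|f(\cdot+x)-f\|_p\le C\sum_j\min\{2^{-j\Theta},(2^{4j}|x|)^{1/p}\}\le C|x|^{t},\qquad t=\frac{\Theta}{p\Theta+4}.$$
Hence $\mathcal F\subset B^t_{p,\infty}(M)$.

• *The convex case.* Under the additional condition, $\sigma=\alpha/(1-2\alpha)$. So $v=1$, $a=a_0$ and $n=m_0a^2$. Replace each $\mathcal F_j$ by its convex hull. The lower bound and the smoothness are preserved. So is the risk bound $C2^{-jp\Theta}$, for the estimator below. It remains to recover the bound $C(\ell m)^{-p\alpha}$ in (5.4).

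The value $\theta_l$ on $S_l$ now lies in $[-1,1]$, and (5.3) still holds by linearity. Clipping $\tilde\theta_l$ to $[-1,1]$ gives a risk on $S$ of at most
$$Cm_1^{-p\alpha}\min\{1,m_1/(\ell m)\}^{p/2}\le C(\ell m)^{-p\alpha}.$$

On $A\cup B$, minimize $\int w^2-2m^{-1}\sum_iY_iw(X_i)$ over the convex hull of the functions $f_{\omega,\theta}\mathbf 1_{A\cup B}$. The squared $\mathbb L^2$ error is at most
$$4\max_w\Big|m^{-1}\sum_iY_iw(X_i)-\int fw\Big|,$$
where the maximum runs over at most $e^{Cn}$ vertices. The summands are sub-Gaussian with parameter $Ca$, so the expectation is at most $Ca\sqrt{n/m}=Ca^2\sqrt{m_0/m}$. All these functions are bounded by $a$. Since $p\alpha\le1/2$, the $\mathbb L^p$ risk on $A\cup B$ is at most
$$Cm_0^{-p\alpha}\min\{1,\sqrt{m_0/m}\}\le Cm^{-p\alpha}.$$
This completes the proof. □

*Proof of Proposition 3.1.* By the Besov embedding, $\mathcal F$ lies in a Hölder ball of some exponent $t\in(1/2,1)$. Cut $[0,1]$ into $\lfloor n/\log^2n\rfloor$ equal bins, and draw $\lfloor\kappa n/4\rfloor$ artificial uniform points. By the Chernoff bound, with probability tending to one uniformly in $g$, every bin contains at least as many observations as artificial points.

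Give each artificial point the response of a different observation in its bin. Conditionally on all positions, the Kullback divergence from genuine responses at the artificial points is at most $Cn(\log^2n/n)^{2t}=o(1)$. A uniform-design estimator therefore keeps its accuracy in probability, and every $b<\alpha(\mathcal F)$ is attained. □
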